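# A Short Convergence Proof for KQ-Learning in Continuous Markov Decision Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider KQ-Learning, the kernelized stochastic quasi-gradient method of Koppel, Tolstaya, Stump, and Ribeiro for continuous Markov Decision Problems. Their main theorem states that the gradient of the regularized Bellman error vanishes along the iterates with probability 1. We derive it from two inequalities in expectation. The first telescopes, and the second shows that the cube of the gradient norm has summable increments. No martingale convergence theorem or crossing argument is needed. We also prove that the limit of the iterates, to which the theorem refers, exists. One hypothesis of the theorem admits two readings. We adopt the one used in the original proof, and show by example that the theorem is false under the other.

## I. Introduction

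In a Markov Decision Problem with continuous states and actions, Bellman's optimality equation has infinitely many unknowns. Koppel, Tolstaya, Stump, and Ribeiro [1] approach it by minimizing a regularized Bellman error $J$ over a reproducing kernel Hilbert space (RKHS). Their Theorem 1 states that the resulting method, KQ-Learning, drives $G_t=\|\nabla J(Q_t)\|$ to zero almost surely. Our aim is an elementary proof of this theorem.

The proof in [1] follows Wang, Fang, and Liu [2] and the kernel extension in [3]. It has two stages. A coupled supermartingale theorem first yields $\sum_t\alpha_tG_t^2<\infty$, where $\alpha_t$ is the step size. An argument by contradiction then shows that $G_t$ cannot cross an interval infinitely often.

For ordinary stochastic gradient descent, Orabona [5] shortened the classical analysis of Bertsekas and Tsitsiklis [4] by combining martingale convergence with an extension of a sequence lemma from [6]; see also [7]. The general theorem of Li and Milzarek [8] uses both martingale convergence and crossings. Crossings also appear in recent analyses with bounded gradients [9].

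We dispense with both tools. In the setting of [1] (Sections II and III), telescoping a deterministic sequence gives $\sum_t\alpha_t\mathbb E G_t^2<\infty$. The whole second stage is then the estimate
$$
\mathbb E\,|G_{t+1}^3-G_t^3|\le c\,(\alpha_t\mathbb E G_t^2+\alpha_t^2),
$$
whose right-hand side is summable. Thus $G_t$ converges almost surely, and its limit can only be zero (Theorem 1, Section IV).

Both steps have precedents. Adding the squared tracking error to the objective is standard in compositional optimization [2], [10]. The cube is a discrete stochastic version of Tao's proof [11] that a square-integrable function with bounded derivative tends to zero; see also [12, Lemma 6]. Bottou, Curtis, and Nocedal [13] use increments of the squared gradient norm to obtain convergence in expectation under additional smoothness. Our contribution is to combine these ideas into a direct almost sure proof, and to determine which reading of the hypotheses the theorem requires (Section V).

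## II. Markov Decision Processes

Let $x=(s,a)$ range over $\mathcal X=\mathcal S\times\mathcal A\subset\mathbb R^p\times\mathbb R^q$. Denote the random next state by $s'$, the reward by $r(x,s')$, and the discount factor by $\gamma\in(0,1)$. As in [1], the Bellman operator
$$
(\mathscr BQ)(x)=\mathbb E\big[r(x,s')+\gamma\max_{a'}Q(s',a')\,\big|\,x\big] \tag{1}
$$
is taken to map the bounded continuous functions on $\mathcal X$ into themselves. It is a $\gamma$-contraction in the supremum norm, with fixed point $Q^*$. It also satisfies $\mathscr B(Q+k)=\mathscr BQ+\gamma k$ for constants $k$.

**Reproducing Kernel Hilbert Spaces.** Let $\mathcal H$ be the RKHS of a continuous kernel $\kappa$ on $\mathcal X$, with norm $\|\cdot\|$, so that $\langle Q,\kappa(x,\cdot)\rangle=Q(x)$. This includes the universal kernels of [1].

**Compositional Stochastic Optimization.** Write $f(Q;x)=(\mathscr BQ)(x)-Q(x)$ for the Bellman residual. Let $f_\eta$ be the same expression with the maximum replaced by the softmax $\eta^{-1}\log\int_{\mathcal A}e^{\eta Q(s',a')}da'$, where $\eta>0$ and $da'$ is a finite nonzero measure. For $x$ drawn from a distribution $\mu$ of full support, the objective is
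$$
J(Q)=\tfrac12\,\mathbb E_x\big[f_\eta(Q;x)^2\big]+\tfrac\lambda2\|Q\|^2. \tag{2}
$$

## III. Stochastic Quasi-Gradient Method

KQ-Learning [1, Algorithm 1] starts from $Q_0=0$ and $z_0=0$. At time $t$ it draws an independent sample $(x_t,s_t')$ with $x_t\sim\mu$. It sets $x_t'=(s_t',a_t')$, where $a_t'$ is a measurably chosen maximizer of $Q_t(s_t',\cdot)$, and forms
$$
\delta_t=r(x_t,s_t')+\gamma Q_t(x_t')-Q_t(x_t),\qquad g_t=\gamma\kappa(x_t',\cdot)-\kappa(x_t,\cdot). \tag{3}
$$
With deterministic step sizes $\alpha_t>0$ and $\beta_t\in(0,1)$, the updates are
$$
z_{t+1}=z_t+\beta_t(\delta_t-z_t), \tag{4}
$$
$$
Q_{t+1}=Q_t-\alpha_t(z_{t+1}g_t+\lambda Q_t)+e_t,\qquad \|e_t\|\le\epsilon_t. \tag{5}
$$

**Sparse Projections.** The term $e_t$ is the error made when kernel orthogonal matching pursuit compresses the iterate. The bound on $\|e_t\|$ is the stopping rule of that routine, and we need nothing else about it.

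## IV. Convergence Analysis

Let $\mathcal F_t$ be generated by the samples before time $t$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Define the mean temporal difference and the step length by
$$
\bar\delta_t=\mathbb E[\delta_t\mid\mathcal F_t,x_t]=f(Q_t;x_t),\qquad d_t=\|Q_{t+1}-Q_t\|.
$$
We need the following parts of Assumptions 1–3 of [1].

**Assumption 1.** The set $\mathcal X$ is compact, $\kappa(x,x)\le K^2$ on $\mathcal X$, and $\|Q_t\|\le D$ for all $t$.

**Assumption 2.** The reward satisfies $\mathbb E\,r(x_0,s_0')^2<\infty$.

**Assumption 3.** There are constants $\sigma_Q,L_Q$ such that, almost surely and for all $t$,
$$
\mathbb E_t[\bar\delta_tg_t]+\lambda Q_t=\nabla J(Q_t), \tag{6}
$$
$$
\mathbb E_t\,d_t^2\le\sigma_Q^2\alpha_t^2, \tag{7}
$$
$$
|\bar\delta_{t+1}-\bar\delta_t|\le L_Q\,d_t. \tag{8}
$$

Assumption 1 is that of [1], including the norm bound recorded there. Assumption 2 follows from the second moment bound on $z$ in [1], because $z_1=\beta_0r(x_0,s_0')$. Condition (7) is the second moment bound on the projected quasi-gradient $(Q_t-Q_{t+1})/\alpha_t$.

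Conditions (6) and (8) are the unbiasedness and Lipschitz hypotheses of [1], in the form in which its proof applies them. The printed unbiasedness condition writes $\delta$ for $\bar\delta$ and omits the term $\lambda Q$, while the proof of [1, Lemma 1(iii)] uses (6). The printed Lipschitz condition compares any two temporal differences without specifying their samples, while the proof of [1, Lemma 1(ii)] uses (8). Section V shows that it cannot be restricted to a common sample.

**Theorem 1** ([1, Theorem 1]). *Let $\lambda>0$, let Assumptions 1–3 hold, and suppose that for some $C>0$*
$$
\sum_t\alpha_t=\sum_t\beta_t=\infty,\qquad \sum_t\Big(\alpha_t^2+\beta_t^2+\frac{\alpha_t^2}{\beta_t}\Big)<\infty,\qquad \epsilon_t=C\alpha_t^2. \tag{9}
$$
*Then the following hold with probability 1.*

*(i) $\|\nabla J(Q_t)\|\to0$, so every limit point of $Q_t$ is a stationary point of $J$.*

*(ii) $Q_t$ converges in $\mathcal H$. Its limit is stationary for the regularized problem (2) and equals the Bellman fixed point $Q^*$ up to an additive constant.*

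The proof is in Appendix B.

Part (i) is the conclusion reached by the proof in [1]. The statement there also describes the limit of $Q_t$ as a regularized Bellman fixed point, although the existence of that limit is not shown. Part (ii) supplies it. As in [1, Section II], the limit is not claimed to minimize $J$ globally.

The proof in [1] invokes several conditions beyond (9): a bound on $\alpha_t/\beta_t$, a pathwise bound on $d_t/\alpha_t$, and, implicitly, summability of $\alpha_{t-1}^2/\beta_t$. We use none of them.

## V. Practical Considerations

Condition (8) is very restrictive. It compares residuals at two independent samples, and so forces $f(Q_t;\cdot)$ to become constant on $\mathcal X$. Some such condition is needed because the scalar $z_t$ averages over all state-action pairs, whereas (2) involves an expectation conditional on $x$. This distinction is known from conditional stochastic optimization [14], [15].

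The proof of Theorem 1(i) also shows what happens without (8). Define the *smoothed iteration* by using the softmax in $\delta_t$ and taking $g_t$ to be the gradient of this $\delta_t$ with respect to $Q$. For a single action of unit mass, this is exactly KQ-Learning.

**Theorem 2.** *Suppose the smoothed iteration satisfies Assumptions 1 and 2, (7), and (9). Then $\|\nabla J_0(Q_t)\|\to0$ with probability 1, where*
$$
J_0(Q)=\tfrac12\big(\mathbb E_xf_\eta(Q;x)\big)^2+\tfrac\lambda2\|Q\|^2. \tag{10}
$$
*Moreover, Theorem 1(i) is false if (8) is replaced by Lipschitz continuity of the temporal difference in $Q$ at each fixed sample.*

The proof is in Appendix C.

In general, then, the iteration descends the square of the mean residual rather than the mean of its square.

## VI. Conclusion

Almost sure stationarity of KQ-Learning follows from one telescoping sum and one absolutely convergent series. The argument proves the theorem of [1] under the hypotheses used there. It also identifies the objective that the smoothed iteration descends when the most restrictive of those hypotheses is dropped.

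## References

[1] A. Koppel, E. Tolstaya, E. Stump, and A. Ribeiro, "Nonparametric stochastic compositional gradient descent for Q-learning in continuous Markov decision problems," arXiv:1804.07323, 2018.

[2] M. Wang, E. X. Fang, and H. Liu, "Stochastic compositional gradient descent: Algorithms for minimizing compositions of expected-value functions," *Math. Program.*, vol. 161, 2017.

[3] A. Koppel, G. Warnell, E. Stump, P. Stone, and A. Ribeiro, "Policy evaluation in continuous MDPs with efficient kernelized gradient temporal difference," arXiv:1709.04221, 2017.

[4] D. P. Bertsekas and J. N. Tsitsiklis, "Gradient convergence in gradient methods with errors," *SIAM J. Optim.*, vol. 10, no. 3, pp. 627–642, 2000.

[5] F. Orabona, "Almost sure convergence of SGD on smooth non-convex functions," blog post, 2020.

[6] Ya. I. Alber, A. N. Iusem, and M. V. Solodov, "On the projected subgradient method for nonsmooth convex optimization in a Hilbert space," *Math. Program.*, vol. 81, 1998.

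[7] J. Liu and Y. Yuan, "On almost sure convergence rates of stochastic gradient methods," in *Proc. COLT*, 2022.

[8] X. Li and A. Milzarek, "A unified convergence theorem for stochastic optimization methods," arXiv:2206.03907, 2022.

[9] A. Kar, S. Chandak, R. Singh, S. Sinhahajari, E. Moulines, S. Bhatnagar, and N. Bambos, "Policy gradient methods for non-Markovian reinforcement learning," arXiv:2605.10816, 2026.

[10] T. Chen, Y. Sun, and W. Yin, "Solving stochastic compositional optimization is nearly as easy as solving stochastic optimization," arXiv:2008.10847, 2020.

[11] G. Tao, "A simple alternative to the Barbălat lemma," *IEEE Trans. Automat. Control*, vol. 42, no. 5, p. 698, 1997.

[12] B. Farkas and S.-A. Wegner, "Variations on Barbălat's lemma," *Amer. Math. Monthly*, 2016; arXiv:1411.1611.

[13] L. Bottou, F. E. Curtis, and J. Nocedal, "Optimization methods for large-scale machine learning," *SIAM Rev.*, vol. 60, no. 2, 2018.

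[14] Y. Hu, X. Chen, and N. He, "Sample complexity of sample average approximation for conditional stochastic optimization," arXiv:1905.11957, 2019.

[15] A. Ruszczyński and S. Yang, "A functional model method for nonconvex nonsmooth conditional stochastic optimization," arXiv:2405.10815, 2024.

## VII. Appendices

Throughout, $c$ denotes a finite deterministic constant that does not depend on $t$ and may change between occurrences.

### Appendix A: Proof of Auxiliary Results

We first verify some routine bounds, which [1] takes as given.

**Proposition 1.** *Under Assumptions 1 and 2, $\|g_t\|\le2K$, and $\delta_t,\bar\delta_t,z_t$ are bounded in $L^2$ uniformly in $t$. On the ball $\|Q\|\le D$, both $J$ and $\nabla J$ are bounded and $\nabla J$ is Lipschitz.*

*Proof.* Since $\|\kappa(x,\cdot)\|\le K$, we have $\|g_t\|\le2K$ and $|\delta_t|\le|r(x_t,s_t')|+c$. The resulting $L^2$ bound passes to the conditional mean $\bar\delta_t$. It also passes to $z_t$, which is a convex combination of $0,\delta_0,\dots,\delta_{t-1}$.

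Now differentiate along a unit vector $h\in\mathcal H$. Under the density proportional to $e^{\eta Q(s',\cdot)}$, the first two derivatives of the softmax are the mean of $h(s',\cdot)$ and $\eta$ times its variance. Hence $|f_\eta'|\le2K$ and $|f_\eta''|\le\eta K^2$. On the ball, $f_\eta$ itself is bounded. So $J$ and
$$
J'=\mathbb E_x[f_\eta f_\eta']+\lambda\langle Q,h\rangle,\qquad J''=\mathbb E_x[(f_\eta')^2+f_\eta f_\eta'']+\lambda
$$
are bounded there, uniformly in $h$. ∎

### Appendix B: Proof of Theorem 1

Put $G_t=\|\nabla J(Q_t)\|$, $u_t=z_t-\bar\delta_t$, and $v_t=(\mathbb Eu_t^2)^{1/2}$. By Proposition 1, $G_t\le c$.

**Part (i), Step 1: a telescoping sum.** By (4),
$$
u_{t+1}=u_t+\beta_t(\delta_t-z_t)-(\bar\delta_{t+1}-\bar\delta_t).
$$
The last two terms have $L^2$ norms at most $c\beta_t$ and $c\alpha_t$, by Proposition 1, (7), and (8). Conditioning on $(\mathcal F_t,x_t)$ gives $\mathbb E[u_t(\delta_t-z_t)]=-v_t^2$. Squaring and applying Cauchy–Schwarz, we obtain
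$$
v_{t+1}^2\le v_t^2-2\beta_tv_t^2+c\alpha_tv_t+c(\alpha_t^2+\beta_t^2). \tag{11}
$$
Next, write (5) as
$$
Q_{t+1}-Q_t=-\alpha_t(\bar\delta_tg_t+\lambda Q_t)-\alpha_t\big(u_t+\beta_t(\delta_t-z_t)\big)g_t+e_t,
$$
and insert it into the smoothness bound $J(Q_{t+1})\le J(Q_t)+\langle\nabla J(Q_t),Q_{t+1}-Q_t\rangle+cd_t^2$. By (6), (7), and the bounds on $G_t$, $g_t$, and $e_t$,
$$
\mathbb EJ(Q_{t+1})\le\mathbb EJ(Q_t)-\alpha_t\mathbb EG_t^2+c\alpha_t(v_t+\beta_t)+c\alpha_t^2. \tag{12}
$$
Add (11) and (12), and use $c\alpha_tv_t-2\beta_tv_t^2\le c^2\alpha_t^2/(8\beta_t)$. The nonnegative numbers $W_t=\mathbb EJ(Q_t)+v_t^2$ then satisfy
$$
\alpha_t\mathbb EG_t^2\le W_t-W_{t+1}+c\Big(\alpha_t^2+\beta_t^2+\frac{\alpha_t^2}{\beta_t}\Big).
$$
Summing over $t$ and using (9) gives
$$
\sum_t\alpha_t\mathbb EG_t^2<\infty. \tag{13}
$$

**Part (i), Step 2: the cube.** Since $\nabla J$ is Lipschitz, $|G_{t+1}-G_t|\le cd_t$. By (7), $\mathbb E_td_t\le\sigma_Q\alpha_t$. The identity $b^3-a^3=3a^2(b-a)+(2a+b)(b-a)^2$ therefore yields
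$$
\mathbb E\,|G_{t+1}^3-G_t^3|\le c\,\mathbb E[G_t^2d_t+d_t^2]\le c\,(\alpha_t\mathbb EG_t^2+\alpha_t^2). \tag{14}
$$
By (13) and (14), the nonnegative series $\sum_t|G_{t+1}^3-G_t^3|$ and $\sum_t\alpha_tG_t^2$ have finite expectation, so both are finite almost surely. The first shows that $G_t$ converges. The second, with $\sum_t\alpha_t=\infty$, shows that its limit is zero. Limit points of $Q_t$ are stationary because $\nabla J$ is continuous. ∎

**Part (ii).** For $t\ge1$ put $b_t=\bar\delta_{t-1}$, a bounded sequence. The sample $x_t$ is independent of $(Q_t,b_t,d_{t-1})$. Hence (8) implies that, almost surely,
$$
|f(Q_t;x)-b_t|\le L_Qd_{t-1} \tag{15}
$$
for $\mu$-almost every $x$. By continuity and full support, this holds for every $x$. Also $d_t\to0$ almost surely, since $\sum_t\mathbb Ed_t^2<\infty$. Fix a sample path on which these facts, (6), and part (i) hold.

The function $P_t=Q_t+b_t/(1-\gamma)$ satisfies $\mathscr BP_t-P_t=f(Q_t;\cdot)-b_t$. By contraction and (15),
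$$
\|P_t-Q^*\|_\infty\le\frac{\|\mathscr BP_t-P_t\|_\infty}{1-\gamma}\to0. \tag{16}
$$
Let $h=Q_t-Q_n$ with $t,n\to\infty$. By (16), $\gamma h(x')-h(x)=b_t-b_n+o(1)$ uniformly in $x,x'$.

By (6) and the reproducing property, $\langle\nabla J(Q_t)-\lambda Q_t,h\rangle$ is the average of $f(Q_t;x)\,(\gamma h(x')-h(x))$ over a fresh sample, with $Q_t$ and $h$ held fixed. By (15), it equals $b_t(b_t-b_n)+o(1)$. The corresponding expression at $Q_n$ equals $b_n(b_t-b_n)+o(1)$. Subtracting,
$$
\langle\nabla J(Q_t)-\nabla J(Q_n),h\rangle=\lambda\|Q_t-Q_n\|^2+(b_t-b_n)^2+o(1).
$$
The left-hand side is at most $2D(G_t+G_n)$, which tends to zero. Thus $Q_t$ and $b_t$ are Cauchy sequences. The limit of $Q_t$ is stationary by (i), and equals $Q^*-\lim_tb_t/(1-\gamma)$ by (16). ∎

### Appendix C: Proof of Theorem 2

Let $m(Q)=\mathbb E_xf_\eta(Q;x)$. For the smoothed iteration,
$$
\mathbb E_t\delta_t=m(Q_t),\qquad \mathbb E_tg_t=\nabla m(Q_t),\qquad \|\nabla m\|\le2K.
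$$
Replace $J$ by $J_0$ and $\bar\delta_t$ by $m(Q_t)$. Proposition 1 holds with the same proof. Condition (6) becomes the chain rule, and (8) holds with $L_Q=2K$. The identity $\mathbb E[u_t(\delta_t-z_t)]=-v_t^2$ now follows by conditioning on $\mathcal F_t$. Steps 1 and 2 of Appendix B therefore apply unchanged and give the first assertion.

For the second, take $\mathcal S=[-1,1]$ with $\mu$ uniform, a single action of unit mass, $s'=s$, and $r=s$. Choose
$$
\kappa(s,y)=e^{-(s-y)^2/2},\quad \gamma=\tfrac12,\quad \lambda=C=1,\quad \alpha_t=(t+2)^{-1},\quad \beta_t=(t+2)^{-2/3}.
$$
Then (9) holds, $\delta_t=\bar\delta_t=s_t-\frac12Q_t(s_t)$, and $g_t=-\frac12\kappa(s_t,\cdot)$. Condition (6) holds by the chain rule. At each fixed sample, the temporal difference is $\frac12$-Lipschitz in $Q$.

If $\|Q_t\|\le2$ and $|z_t|\le2$, then $|\delta_t|\le2$, $|z_{t+1}|\le2$, and
$$
\|Q_{t+1}\|\le2(1-\alpha_t)+\alpha_t+\alpha_t^2\le2.
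$$
By induction these bounds hold for all $t$, and they give $d_t\le4\alpha_t$. So Assumptions 1 and 2, condition (7), and all the moment bounds of [1] are satisfied.

Here $J_0(Q)=\frac18(\mathbb E_sQ(s))^2+\frac12\|Q\|^2$, so $\langle\nabla J_0(Q),Q\rangle\ge\|Q\|^2$. The first assertion gives $\|Q_t\|\le\|\nabla J_0(Q_t)\|\to0$ almost surely. Consequently,
$$
\nabla J(Q_t)\to\nabla J(0)=-\tfrac12\,\mathbb E_s[s\,\kappa(s,\cdot)].
$$
The value of this function at the point $1$ is
$$
-\frac14\int_0^1s\,\big(e^{-(1-s)^2/2}-e^{-(1+s)^2/2}\big)\,ds<0.
$$
Hence $\|\nabla J(Q_t)\|$ converges almost surely to a positive number. ∎
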